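\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bR}{\mathbf R}
\DeclareMathOperator{\sign}{sign}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}[THE]{Lemma}
\newtheorem{COR}[THE]{Corollary}
\newtheorem{PRO}[THE]{Proposition}

\begin{document}
\title{Distribution-free Recovery of the Innovation Ranks\\ in a Linear Model with Nonexplosive Autoregressive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

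\begin{abstract}
For linear regression with autoregressive errors of a given order, we construct an R-estimator whose residuals have almost the same ranks as the unobservable \textit{i.i.d.} innovations. For fixed numbers of lags and regressors, the expected proportion of wrongly ordered pairs is $O(n^{-1/2}\log^{5/2}n)$. This holds uniformly over all continuous innovation distributions, all nonrandom regressors and initial values, and all autoregressions with characteristic roots in the closed unit disc. No density, moment, tail or stationarity condition is imposed. If roots of modulus up to $\lambda\in[1,3/2]$ are admitted, the minimax rate is $(\lambda-1+1/n)^{1/2}$ up to a logarithmic factor, so that uniform recovery is possible if and only if $\lambda\to1$. In the nonexplosive case we also obtain finite-sample error bounds for the autoregression parameters and, for a nondegenerate design, for the slopes. The proofs rest on a Vapnik--Chervonenkis inequality for martingale sums along an autoregression, derived from a Littlewood--Offord inequality that is uniform over linear functionals.
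\end{abstract}

\section{Introduction}

Rank methods are attractive because the ranks of \textit{i.i.d.} observations have the same distribution under every continuous distribution function. When the errors of a regression model are autocorrelated, this property belongs to the innovations, which are not observed. One ranks fitted residuals instead, and the justification of this step brings back the conditions on densities, moments and stationarity that the ranks were meant to remove. We ask whether the ranks of the innovations can be reconstructed without any such conditions.

The model has $s\ge1$ regressors and $p\ge1$ lags:
\begin{eqnarray}\label{model}
&&y_t=\beta_0+\bx_t^\top\bbeta+\varepsilon_t,\\
&&\varepsilon_t=\phi_0+\phi_1\varepsilon_{t-1}+\ldots+\phi_p\varepsilon_{t-p}+u_t,\qquad t=1,\ldots,n.\nonumber
\end{eqnarray}
The first equation holds, and $(y_t,\bx_t)$ is observed, for $t=1-p,\ldots,n$. The innovations $u_t$ are \textit{i.i.d.} with an unknown continuous distribution function $F$. We put $\bphi=(\phi_1,\ldots,\phi_p)^\top$, and by the \textit{roots} we mean those of $x^p-\phi_1x^{p-1}-\ldots-\phi_p$.

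Koul and Ossiander~\cite{KO} proved the asymptotic linearity of residual rank statistics in autoregression. Koul and Saleh~\cite{KS} introduced the autoregression rank scores, which Hallin and Jure\v{c}kov\'a~\cite{HJ} used to test hypotheses on $\bphi$, and Jure\v{c}kov\'a et al.~\cite{Metrika} to test hypotheses on $\bbeta$. Our starting point is the paper of Jure\v{c}kov\'a, Koul and Picek~\cite{JKP}, who insert these scores into Jaeckel's dispersion in order to estimate $\bbeta$ regardless of the autoregression. They assume stationarity and a smooth density with exponential tails, although their simulations include Cauchy innovations. They also name the estimation of $\bphi$ under a nuisance regression as an open problem. Residual empirical processes have been studied under explosive and unit roots by Koul and Levental~\cite{KL}, Ling~\cite{Ling}, and Lee and Wei~\cite{LW}. All of these results are asymptotic and concern a fixed $F$ subject to regularity conditions. We know of no earlier bound that is uniform over all continuous $F$.

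Our results are as follows, for fixed $p$ and $s$.
\begin{enumerate}
\item If the roots lie in the closed unit disc, one explicit rank vector orders all but an expected proportion $O(n^{-1/2}\log^{5/2}n)$ of the pairs of innovations correctly. The constant does not depend on $F$, the parameters, the regressors or the initial values. Multiple and seasonal unit roots, trends, and singular distributions are all covered.
\item Over roots of modulus at most $\lambda\in[1,3/2]$, the same rank vector attains the minimax rate $(\lambda-1+1/n)^{1/2}$, up to a logarithmic factor. The unit circle is thus the boundary of uniform recovery.
\item For roots in the closed unit disc, the underlying R-estimator estimates $\bphi$ within $O_p(n^{-1/2}\log^{5/2}n)$, uniformly in $F$ and in the design. For nondegenerate designs it estimates $\bbeta$ at the same rate, in units of the interquartile range of $F$.
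\end{enumerate}

The main work is to bound the martingales
\begin{equation}\label{marked}
\sum_{t=1}^n\big(I[F(u_t)\le v]-v\big)\,I[\bth^\top\bz_t>0]
\end{equation}
uniformly in $v$ and $\bth$, where $\bz_t$ collects the lagged observations and the regressors. Koul and Stute~\cite{KSt} studied related marked empirical processes under stationarity. The inequality of Vapnik and Chervonenkis~\cite{VC} does not extend to general martingales, as is known from the work of Rakhlin, Sridharan and Tewari~\cite{RST}. For example, let $y_t$ be a random walk with independent symmetric steps $u_t=\pm2^{-t}$. Then $u_t<0$ exactly when $y_{t-1}>y_n$, so one threshold, chosen afterwards, predicts every sign.

Positive results are known under further assumptions. Adams and Nobel~\cite{AN} proved uniform convergence, without a rate, for each stationary ergodic process. Rakhlin, Sridharan and Tewari~\cite{RST2} and Block, Simchowitz and Tedrake~\cite{BST} obtained finite-sample bounds in related prediction problems when the noise has a bounded density and controlled size. These arguments discretize $\bth$ at the scale of the noise. An arbitrary $F$ has no single scale, and a sample from it may contain $n$ different orders of magnitude. We show that the process (\ref{marked}) is nevertheless of order $n^{1/2}$ up to logarithms.

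Section~2 defines the estimator and reduces its analysis to (\ref{marked}), which is bounded in Section~3. Section~4 contains the results on ranks, rank statistics and parameters. Section~5 shows that the residuals of the median autoregression quantile do not recover the ranks uniformly. Throughout, $n\ge2$, and $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Kendall dispersion and the ranks of the residuals}

We work under the following conditions.
\begin{enumerate}
\item[\textbf{(F1)}] $u_1,\ldots,u_n$ are \textit{i.i.d.} with a continuous distribution function $F$.
\item[\textbf{(X1)}] The regressors and the initial values $\varepsilon_{1-p},\ldots,\varepsilon_0$ are nonrandom.
\item[\textbf{(A$_\lambda$)}] All roots have modulus at most $\lambda$.
\end{enumerate}
Random regressors and initial values that are independent of the innovations reduce to (X1) by conditioning.

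Let $B$ be the lag operator. For $\br\in\R^p$ put $r(B)=1-\sum_{i=1}^pr_iB^i$, and define $\phi(B)$ in the same way. Let
\[
e_t(\bb,\br)=r(B)(y_t-\bx_t^\top\bb),\qquad
\bz_t=(1,y_{t-1},\ldots,y_{t-p},\bx_t^\top,\ldots,\bx_{t-p}^\top)^\top\in\R^d,
\]
where $d=(p+1)(s+1)$. The residuals $e_t(\bbeta,\bphi)$ equal $u_t$ plus a constant. Hence, for every $(\bb,\br)$, there is a $\bth\in\R^d$ such that
\begin{equation}\label{w}
w_t:=e_t(\bb,\br)-u_t=\bth^\top\bz_t,\qquad t=1,\ldots,n.
\end{equation}

For two sequences of length $n$, Kendall's coefficient is
\[
\tau(e,w)=\binom n2^{-1}\sum_{i<j}\sign(e_i-e_j)\sign(w_i-w_j),\qquad\sign0=0.
\]
We define the \textit{Kendall dispersion}
\begin{equation}\label{disp}
\mathcal D_n(\bb,\br)=\max_{\bth\in\R^d}\tau\big(e(\bb,\br),(\bth^\top\bz_t)_{t\le n}\big),
\end{equation}
and take a minimizer $(\widehat\bbeta,\widehat\bphi)$ of $\mathcal D_n$ over $\R^s\times\R^p$ as our R-estimator. The criterion is semialgebraic and takes finitely many values, so a measurable minimizer exists. The construction combines Sen's use of Kendall's coefficient~\cite{Sen} with the search for a worst direction that defines the regression depth of Rousseeuw and Hubert~\cite{RH}.

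Let $\bR$ be the rank vector of $u_1,\ldots,u_n$. Let $\bR(\bb,\br)$ be that of the residuals, with ties broken by index, and put $\widehat\bR=\bR(\widehat\bbeta,\widehat\bphi)$. The Kendall distance $\rho(\bR',\bR)$ is the proportion of the $\binom n2$ pairs that $\bR'$ and $\bR$ order differently. With $U_t=F(u_t)$, put
\begin{equation}\label{An}
\mathcal A_n=\frac1n\sup_{\bth\in\R^d}\ \sup_{0\le v\le1}\Big|\sum_{t=1}^n\big(I[U_t\le v]-v\big)I[\bth^\top\bz_t>0]\Big|.
\end{equation}
A monotone function $J:[0,1]\to[0,1]$ is a mixture of indicators of half-lines. Therefore
\begin{equation}\label{mon}
\Big|\sum_{t\in T}\Big(J(U_t)-\int_0^1J\Big)\Big|\le n\mathcal A_n
\end{equation}
for every such $J$ and every set $T$ of the form $\{t:\bth^\top\bz_t>a\}$ or $\{t:\bth^\top\bz_t\ge a\}$.

\begin{LEM}\label{lem:red}
Under {\rm(F1)}, almost surely, $\mathcal D_n(\bbeta,\bphi)\le16\mathcal A_n$ and
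\begin{equation}\label{red}
\rho(\bR(\bb,\br),\bR)\le\mathcal D_n(\bb,\br)+\mathcal D_n(\bbeta,\bphi)\qquad\mbox{for all }(\bb,\br).
\end{equation}
In particular, $\rho(\widehat\bR,\bR)\le32\mathcal A_n$.
\end{LEM}
\textbf{Proof.} Almost surely the $U_t$ are distinct and ordered like the $u_t$. For any $w_t=\bth^\top\bz_t$,
\[
\binom n2\tau(u,w)=\sum_i\ \sum_{j:\,w_j>w_i}\big(1-2I[U_j\le U_i]\big).
\]
By (\ref{mon}), replacing $I[U_j\le U_i]$ with $U_i$ changes the sum by at most $2n^2\mathcal A_n$. The new sum is $\sum_j\sum_{i:\,w_i<w_j}(1-2U_i)$, and (\ref{mon}) bounds its modulus by $2n^2\mathcal A_n$. This gives the first assertion.

Now let $e=e(\bb,\br)$ and take $w$ from (\ref{w}). Since the sign function is nondecreasing, each product
\[
\big(\sign(e_i-e_j)-\sign(u_i-u_j)\big)\sign(w_i-w_j)
\]
is nonnegative. It is at least $1$ if $\bR(\bb,\br)$ and $\bR$ order $i,j$ differently. Hence $\rho(\bR(\bb,\br),\bR)\le\tau(e,w)+\tau(u,-w)$, which implies (\ref{red}).\hfill$\Box$

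\section{Uniform bound for the marked empirical process}

In this section $d$ is arbitrary and the innovations may have atoms. We assume only the following.
\begin{enumerate}
\item[\textbf{(Z1)}] $U_1,\ldots,U_n$ are independent and uniform on $(0,1)$, and $u_t=Q(U_t)$ for a nondecreasing function $Q:(0,1)\to\R$.
\item[\textbf{(Z2)}] $\bz_t=\bmu_t+\sum_{j=1}^{t-1}\bg_{t-j}u_j$ with nonrandom $\bmu_t,\bg_k\in\R^d$, where
\[
\bg_{k+p}=\phi_1\bg_{k+p-1}+\ldots+\phi_p\bg_k,\qquad k\ge1,
\]
and all roots have modulus at most $1+1/n$.
\end{enumerate}
Under (F1), (X1) and (A$_{1+1/n}$), model (\ref{model}) has this form. Take $Q=F^{-1}$ and $\bg_k=(0,\pi_{k-1},\ldots,\pi_{k-p},0,\ldots,0)^\top$, where $\pi_k=0$ for $k<0$, $\pi_0=1$, and $\pi_k=\sum_{i=1}^p\phi_i\pi_{k-i}$ for $k\ge1$.

We use two elementary facts. First, $N$ linear forms on $\R^d$ produce at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ sign vectors in $\{-1,0,1\}^N$. Second, with $K=(8n)^p$,
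\begin{equation}\label{growth}
\bg_{k+j}=\sum_{i=0}^{p-1}c_{ji}\,\bg_{k+i},\qquad\sum_{i=0}^{p-1}|c_{ji}|\le K\qquad(k\ge1,\ 0\le j\le2n).
\end{equation}
Indeed, let $\lambda_1,\ldots,\lambda_p$ be the roots, and let $\sum_ic_{ji}x^i$ be the remainder of $x^j$ modulo $\prod_i(x-\lambda_i)$. By Newton's interpolation formula it equals $\sum_{l<p}S_{jl}\prod_{i\le l}(x-\lambda_i)$, where $S_{jl}$ is the sum of the $\binom jl$ monomials of degree $j-l$ in $\lambda_1,\ldots,\lambda_{l+1}$. Thus
\[
\sum_i|c_{ji}|\le(1+1/n)^j\sum_{l<p}2^l\binom jl\le e^2(4n+1)^{p-1}\le K.
\]
The restriction on the roots enters this section only through (\ref{growth}).

\subsection{A Littlewood--Offord inequality uniform in $\bth$}

Fix $\eta\in(0,1/4]$ and an even integer $m\ge2$. Put $V_t=\min(U_t,1-U_t)$, and call the index $t$ \textit{extreme} if $V_t\le\eta$. Let
\begin{gather*}
\omega=Q(1-\eta)-Q(\eta),\qquad M=1+2(d+1)K,\\
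W_t=I[\eta<V_t\le2\eta]+4\eta\,I[V_t>2\eta].
\end{gather*}
Then $0\le W_t\le1$ and $\E W_t\le6\eta$. Write $\psi_l(\bth)=\bth^\top\bg_l$ and $\bar\psi_k(\bth)=\max_{1\le i\le p}|\psi_{k+i}(\bth)|$. We study the sets
\begin{equation}\label{Nk}
\mathcal N_k(\bth)=\big\{t:\ |\bth^\top\bz_t|<M^{-m}\omega\,\bar\psi_k(\bth)\big\}.
\end{equation}
At these times $\bth^\top\bz_t$ is much smaller than the possible effect of a non-extreme innovation of age about $k$. The next lemma shows that the extreme innovations make such times rare, even when $\bth$ is chosen after seeing the data.

\begin{LEM}\label{lem:LO}
Assume {\rm(Z1)}, {\rm(Z2)} and $p\le n$. Let $1\le k\le n$, and let $\mathcal I\subset\{1,\ldots,n\}$ consist of at most $k$ consecutive indices. Then
\[
P\Big\{\sup_{\bth\in\R^d}\ \sum_{t\in\mathcal I\cap\mathcal N_k(\bth)}W_t>2m+50\sqrt{p\eta km}\Big\}\le(3np)^{2d}e^{-m}.
\]
\end{LEM}
\textbf{Proof.} For a single $\bth$ one could use the argument of Erd\H{o}s~\cite{Erdos}, in which a chain in the discrete cube contains at most one favourable point. We show that a product of $m$ chains contains few points that are favourable for \emph{some} $\bth$, with a bound independent of $m$.

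\smallskip
\textit{Step 1: types.} Divide the lags into the groups $\{1,\ldots,p\},\{p+1,\ldots,2p\},\ldots$ contained in $\{1,\ldots,n\}$. In each group select the first lag $l$ that maximizes $|\psi_l(\bth)|$. The \textit{type} of $\bth$ is the list of the selected lags together with the signs of the corresponding $\psi_l(\bth)$. It is determined by the signs of at most $np$ forms $\psi_l\pm\psi_{l'}$, so there are at most $(2np+1)^d$ types. By (\ref{growth}), a selected lag $l\le k$ satisfies
\begin{equation}\label{sel}
|\psi_{l'}(\bth)|\le K|\psi_l(\bth)|\quad(l\le l'\le n),\qquad\bar\psi_k(\bth)\le K|\psi_l(\bth)|.
\end{equation}

Fix a type and a subset $T=\{t_1<\ldots<t_m\}$ of $\mathcal I$. Let $G$ be the event that $T\subset\mathcal N_k(\bth)$ for some $\bth$ of this type. Put $t_0=\min\mathcal I-1$ and $n_i=t_i-t_{i-1}$. Let $J_i$ be the set of extreme indices $j$ with $t_{i-1}<j<t_i$ for which $t_i-j$ is a selected lag. We claim that
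\begin{equation}\label{claim}
P(G\mid V_1,\ldots,V_n)\le(n+1)^d\prod_{i=1}^m(1+|J_i|)^{-1/2}.
\end{equation}

\smallskip
\textit{Step 2: chains.} The signs $\sigma_j=\sign(U_j-1/2)$ are independent, symmetric, and independent of the $V_j$. We have $u_j=\bar u_j+\sigma_jh_j$, where $\bar u_j$ is a function of $V_j$ and $2h_j=Q(1-V_j)-Q(V_j)$. For extreme $j$, $2h_j\ge\omega$.

Condition on all $V_j$ and on the signs outside $J_1\cup\ldots\cup J_m$. The vectors $\bz_t=\bz_t(\bsig)$ are then functions of the remaining signs $\bsig$, and $G$ is a subset of $\prod_i\{-1,1\}^{J_i}$. We may assume that $G$ is nonempty. By (\ref{Nk}) and (\ref{sel}), the signs recorded by the type at lags up to $k$ are then nonzero.

Order the $i$th cube coordinatewise by the values $\sigma_j\sign\psi_{t_i-j}(\bth)$, $j\in J_i$. This order depends only on the type. A cube of dimension $r$ can be partitioned into $\binom r{\lfloor r/2\rfloor}\le2^r(1+r)^{-1/2}$ chains~\cite{BTK}. Hence (\ref{claim}) follows if every product of $m$ chains, one from each cube, contains at most $(n+1)^d$ points of $G$.

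\smallskip
\textit{Step 3: encoding.} Fix such a product. For each of its points $\bsig$, consider the discounted vectors $M^{-i}\bz_{t_i}(\bsig)$, $i=1,\ldots,m$. Among them choose a basis of their span with maximal volume, and let $\mathcal P(\bsig)$ be its index set. Then $|\mathcal P(\bsig)|\le d$. By Cramer's rule, each of the $m$ vectors is a combination of the basis vectors with coefficients in $[-1,1]$.

The \textit{code} of $\bsig$ consists of $\mathcal P(\bsig)$ and of the positions of $\bsig$ in the chains $i\in\mathcal P(\bsig)$. The $m$ chains together have at most $\sum_i(|J_i|+1)\le n$ elements, so there are at most $(n+1)^d$ codes. It suffices to show that distinct points of $G$ in the product have distinct codes.

Suppose that $\bsig\ne\bsig'$ have the same code and that $\bsig'\in G$. Take a $\bth$ that witnesses $\bsig'\in G$, scaled so that $M^{-m}\omega\bar\psi_k(\bth)=1$. Then $|\bth^\top\bz_{t_i}(\bsig')|<1$ for all $i$. Put
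\[
a_i=\sum_{j\in J_i}h_j\,|\sigma_j-\sigma_j'|\,|\psi_{t_i-j}(\bth)|,\qquad a=\max_{i\le m}M^{-i}a_i .
\]
By (\ref{sel}), every $j\in J_i$ with $\sigma_j\neq\sigma_j'$ contributes at least $M^m/K$ to $a_i$. Hence $a\ge1/K$. Next,
\[
\bth^\top\big(\bz_{t_i}(\bsig)-\bz_{t_i}(\bsig')\big)=\sum_{l\le i}\ \sum_{j\in J_l}h_j(\sigma_j-\sigma_j')\,\psi_{t_i-j}(\bth).
\]
The inner sum for $l=i$ has modulus exactly $a_i$, because the two points lie in one chain of the $i$th cube. For $l<i$ it has modulus at most $Ka_l$, by (\ref{sel}). So the numbers $b_i=M^{-i}|\bth^\top\bz_{t_i}(\bsig)|$ satisfy
\[
|b_i-M^{-i}a_i|<\frac1M+Ka\sum_{l<i}M^{l-i}\le\frac{2Ka}{M-1}=\frac a{d+1}.
\]
For $i\in\mathcal P(\bsig)$ we have $a_i=0$, and thus $b_i<a/(d+1)$. By the choice of the basis, $b_i\le da/(d+1)$ for every $i$. But at an index where the maximum $a$ is attained, $b_i>da/(d+1)$. This contradiction proves (\ref{claim}).

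\smallskip
\textit{Step 4: moments.} The variables $W_{t_1},\ldots,W_{t_m},|J_1|,\ldots,|J_m|$ depend on disjoint sets of the $V_j$, so they are independent. The size $|J_i|$ is binomial with success probability $2\eta$ and at least $\lceil n_i/p\rceil-1$ trials. A binomial variable $X$ with parameters $N,q$ satisfies $\E(1+X)^{-1}\le1/((N+1)q)$. Hence $\E(1+|J_i|)^{-1/2}\le(p/(2\eta n_i))^{1/2}$.

Let $Y(\bth)$ be the sum of $\prod_{t\in T}W_t$ over the $m$-element subsets $T$ of $\mathcal I\cap\mathcal N_k(\bth)$. Summing (\ref{claim}) over the types and the sets $T$, we obtain
\[
\E\sup_{\bth}Y(\bth)\le(3np)^{2d}\sum_{n_1+\ldots+n_m\le k}\ \prod_{i=1}^m\Big(\frac{18p\eta}{n_i}\Big)^{1/2}\le(3np)^{2d}\,\frac{(18\pi p\eta k)^{m/2}}{(m/2)!}.
\]
The last step compares the sum with the Dirichlet integral of $\prod_ix_i^{-1/2}$ over $\{x_i>0,\ \sum_ix_i\le k\}$.

Let $x=2m+50\sqrt{p\eta km}$. If the sum in the lemma exceeds $x$, then $m!\,Y(\bth)\ge x(x-1)\cdots(x-m+1)\ge(x/2)^m$, since $0\le W_t\le1$. By Markov's inequality and $m!/(m/2)!\le m^{m/2}$, the probability in the lemma is at most $(3np)^{2d}(72\pi/2500)^{m/2}\le(3np)^{2d}e^{-m}$.\hfill$\Box$

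\subsection{The maximal inequality}

\begin{THE}\label{thm:VC}
There is an absolute constant $C_0\ge1$ such that, under {\rm(Z1)} and {\rm(Z2)} and for $0<\delta\le1/2$, the quantity {\rm(\ref{An})} satisfies
\begin{equation}\label{gamma}
P(\mathcal A_n>\gamma_n)\le\delta,\qquad\mbox{where}\quad\gamma_n=C_0\,\frac{\big(pd\log(n/\delta)\big)^{5/2}}{\sqrt n}.
\end{equation}
\end{THE}
\textbf{Proof.} Put $\Lambda=\log(n/\delta)$. Since $\mathcal A_n\le1$, we may assume that $(pd\Lambda)^5\le n$; in particular $p,d\le n$ and $n\ge5$. By monotonicity in $v$, restricting $v$ to $\{0,1/n,\ldots,1\}$ changes $n\mathcal A_n$ by at most $1$.

Let $\eta_0$ be the power of $2$ in $(1/(2n),1/n]$, and let $\eta$ run over $\eta_0,2\eta_0,4\eta_0,\ldots,1/4$. Let $k$ run over $1,2,4,\ldots,k^*$, where $k^*$ is the first power of $2$ not less than $n$. The \textit{$k$-blocks} are the nonempty sets $\{(l-1)k+1,\ldots,lk\}\cap\{1,\ldots,n\}$, $l\ge1$.

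Choose an even $m\le Cd\Lambda$ with $(3np)^{2d}e^{-m}\le\delta/(16n^2)$. By Lemma~\ref{lem:LO}, outside an event of probability $\delta/4$,
\begin{equation}\label{LOall}
\sup_{\bth}\sum_{t\in\mathcal I\cap\mathcal N_k(\bth)}W_t\le2m+50\sqrt{p\eta km}
\end{equation}
for all $\eta$, all $k<k^*$ and all $k$-blocks $\mathcal I$. Here $W_t$ and $\mathcal N_k$ are those belonging to $\eta$.

\smallskip
\textit{Step 1: quantile layers.} Let $f_{t,\eta}(v)=I[U_t\le v]$ if $V_t\le\eta$, and $f_{t,\eta}(v)=P(U_1\le v\mid V_1>\eta)$ otherwise. Thus $f_{t,1/2}(v)=I[U_t\le v]$. With $D_{t,\eta}(v)=f_{t,2\eta}(v)-f_{t,\eta}(v)$,
\[
I[U_t\le v]-v=\sum_\eta D_{t,\eta}(v)+\big(f_{t,\eta_0}(v)-v\big).
\]
The last term has modulus at most $I[V_t\le\eta_0]+2\eta_0$. The sum of these bounds over $t$ is at most $C\Lambda$, outside an event of probability $\delta/4$.

The variable $D_{t,\eta}(v)$ vanishes if $V_t\le\eta$ and has mean zero given $V_t>\eta$. Its modulus is at most $1$, and on $\{V_t>2\eta\}$ it is at most $P(V_1\le2\eta\mid V_1>\eta)\le4\eta$. Hence
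\begin{equation}\label{DW}
|D_{t,\eta}(v)|\le W_t.
\end{equation}
It remains to bound $Z_\eta(\bth,v)=\sum_tD_{t,\eta}(v)I[\bth^\top\bz_t>0]$ for each $\eta$.

\smallskip
\textit{Step 2: rounding the remote past.} Fix $\eta$. Let $\mathcal B$ be the $\sigma$-field generated by the set of extreme indices and the values of $U_t$ at these indices. Given $\mathcal B$, the other $U_t$ are independent and uniform on $(\eta,1-\eta)$. Put $\tilde u_j=(u_j-Q(\eta))I[V_j>\eta]\in[0,\omega]$. Then $\bz_t=\bmu_t^*+\sum_{j<t}\bg_{t-j}\tilde u_j$ with $\mathcal B$-measurable $\bmu_t^*$. For $\bc\in\R^p$ define
\[
\bz_t^{k,\bc}=\bmu_t^*+\sum_{j=\max(1,t-k)}^{t-1}\bg_{t-j}\tilde u_j+\sum_{i=1}^pc_i\,\bg_{k+i}.
\]
By (\ref{growth}), $\bz_t=\bz_t^{k,\bc}$ for some random $\bc$ with $\max_i|c_i|\le nK\omega$. Let $\Gamma$ be the set of vectors in this cube whose coordinates are integer multiples of $M^{-m}\omega/p$. Rounding $\bc$ towards zero gives a vector $\bc(t,k)\in\Gamma$.

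The difference $\bth^\top\bz_t-\bth^\top\bz_t^{k,\bc(t,k)}$ vanishes if $\omega\bar\psi_k(\bth)=0$. Otherwise its modulus is less than $M^{-m}\omega\bar\psi_k(\bth)$. Consequently,
\begin{equation}\label{round}
I[\bth^\top\bz_t>0]\ne I[\bth^\top\bz_t^{k,\bc(t,k)}>0]\quad\Longrightarrow\quad t\in\mathcal N_k(\bth).
\end{equation}
The number of triples $(t,k,\bc)$ with $\bc\in\Gamma$ is at most $N=n^2(2npKM^m+1)^p$, and $\log N\le Cp^2d\Lambda^2$. Choose an integer $L\le C(pd\Lambda)^2$ such that
\begin{equation}\label{L}
(4N+1)^{2d}\,2^{-L}\le\delta/(16n^2).
\end{equation}

\smallskip
\textit{Step 3: a second sample.} Keep the extreme $U_t$, and replace the others by conditionally independent copies. From this second sample form the vectors $\check\bz_t^{k,\bc}$ as in Step~2. Call $\bth$ and $\bth_0$ \textit{equivalent} if $\sign\bth^\top\check\bz_t^{k,\bc}=\sign\bth_0^\top\check\bz_t^{k,\bc}$ for all $t$, $k$ and $\bc\in\Gamma$. There are at most $(2N+1)^d$ classes.

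Given $\mathcal B$ and the second sample, fix one representative $\bth_0$ of each class. Conditionally, $Z_\eta(\bth_0,v)$ is a martingale sum with increments of modulus at most $1$. By the Azuma--Hoeffding inequality and (\ref{L}), outside an event of probability $\delta/4$,
\begin{equation}\label{azuma}
|Z_\eta(\bth_0,v)|\le\sqrt{2nL}
\end{equation}
for all $\eta$, all representatives and all $v$ in the grid.

Say that a $k$-block \textit{separates} $\bth$ and $\bth_0$ if $\sign\bth^\top\bz_t^{k,\bc}\ne\sign\bth_0^\top\bz_t^{k,\bc}$ for some $t$ in the block and some $\bc\in\Gamma$. We claim that, outside an event of probability $\delta/4$, for all $\eta$ and $k$,
\begin{equation}\label{net}
\mbox{any two equivalent vectors are separated by at most $2L$ of the $k$-blocks.}
\end{equation}

The proof is the double sampling argument of \cite{VC} and \cite{HW}, applied to blocks. Fix $\eta$, $k$ and a parity of the block number $l$, and condition on $\mathcal B$. The array of the $\bz_t^{k,\bc}$ with $t$ in block $l$ depends only on the innovations in blocks $l-1$ and $l$. So the arrays of this parity are independent, and the second sample provides an independent copy of each.

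Condition further on the unordered pairs formed by each array and its copy. Independent fair coins then decide which member of each pair is the original. The vectors in all these arrays produce at most $(4N+1)^d$ sign vectors. For two given sign vectors, the probability that they differ on at least $L$ original arrays and on no copy is at most $2^{-L}$. A union bound over the pairs of sign vectors, the parities, $k$ and $\eta$, together with (\ref{L}), proves (\ref{net}).

\smallskip
\textit{Step 4: passing through the scales.} Assume (\ref{LOall}), (\ref{azuma}) and (\ref{net}). Let $\bth$ be arbitrary and let $\bth_0$ be its representative. Consider an index $t$ with $I[\bth^\top\bz_t>0]\ne I[\bth_0^\top\bz_t>0]$. Since $\bz_t=\bz_t^{k^*,\mathbf 0}$, the $k^*$-block separates $\bth$ and $\bth_0$. Let $k$ be the smallest scale at which the block containing $t$ separates them.

By (\ref{net}), at most $2L$ indices $t$ have $k=1$. If $k>1$, the $(k/2)$-block of $t$ does not separate, and (\ref{round}) gives $t\in\mathcal N_{k/2}(\bth)\cup\mathcal N_{k/2}(\bth_0)$. Moreover, $t$ lies in one of at most $2L$ separating $k$-blocks, hence in one of at most $4L$ blocks of scale $k/2$. By (\ref{DW}) and (\ref{LOall}),
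\[
|Z_\eta(\bth,v)-Z_\eta(\bth_0,v)|\le2L+8L\sum_{k<k^*}\big(2m+50\sqrt{p\eta km}\big).
\]
We add (\ref{azuma}) and sum over $\eta$. Both $k$ and $\eta$ run through geometric progressions, so with probability at least $1-\delta$,
\[
n\mathcal A_n\le C\big(\sqrt{nL}\,\log n+Lm\log^2n+L\sqrt{pmn}\big).
\]
The first and third terms are at most $C(pd\Lambda)^{5/2}\sqrt n$. The second is at most $C(pd\Lambda)^5$, which obeys the same bound because $(pd\Lambda)^5\le n$.\hfill$\Box$

\section{Recovery of the ranks and R-estimation of $\bbeta$ and $\bphi$}

We return to model (\ref{model}), with $d=(p+1)(s+1)$. For $0<\delta\le1/2$ and $\gamma_n$ from (\ref{gamma}), let
\[
\mathcal C_n=\{(\bb,\br):\ \mathcal D_n(\bb,\br)\le16\gamma_n\}.
\]

\begin{THE}\label{thm:ranks}
Assume {\rm(F1)}, {\rm(X1)} and {\rm(A$_{1+1/n}$)}. With probability at least $1-\delta$, the set $\mathcal C_n$ contains both $(\bbeta,\bphi)$ and $(\widehat\bbeta,\widehat\bphi)$, and
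\[
\rho(\bR(\bb,\br),\bR)\le32\gamma_n\qquad\mbox{for all }(\bb,\br)\in\mathcal C_n.
\]
\end{THE}
\textbf{Proof.} By Lemma~\ref{lem:red}, the assertions hold on the event $\{\mathcal A_n\le\gamma_n\}$. Apply Theorem~\ref{thm:VC}.\hfill$\Box$

\subsection{The minimax rate}

Let $\mathcal R_n(\lambda)=\inf_{\widetilde\bR}\sup\E\rho(\widetilde\bR,\bR)$. The infimum is over all rank vectors computed from the observations and the regressors. The supremum is over all distributions, regressors, initial values and parameters that satisfy (F1), (X1) and (A$_\lambda$).

\begin{THE}\label{thm:minimax}
Let $p,s\ge1$ and $1\le\lambda\le3/2$. Put $\ell=\min\{n,\lfloor1/(\lambda-1)\rfloor\}$, with $\ell=n$ if $\lambda=1$. Then
\[
\frac c{\sqrt\ell}\ \le\ \mathcal R_n(\lambda)\ \le\ \sup\E\rho(\widehat\bR,\bR)\ \le\ C\,\frac{(pd\log\ell)^{5/2}}{\sqrt\ell}.
\]
In particular, for fixed $p,s$ and $\lambda_n\in[1,3/2]$, $\mathcal R_n(\lambda_n)\to0$ if and only if $\lambda_n\to1$.
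\end{THE}
Note that $\widehat\bR$ is computed without knowledge of $\lambda$.

\medskip\noindent
\textbf{Proof.} \textit{Upper bound.} Divide $\{1,\ldots,n\}$ into at most $2n/\ell$ intervals of length at most $\ell$. Given the earlier innovations, the vectors $\bz_t$ in one interval satisfy (Z2) with the length of that interval in place of $n$. By Theorem~\ref{thm:VC} with $\delta=1/\ell$, each interval contributes at most $C(pd\log\ell)^{5/2}\sqrt\ell$ to $\E(n\mathcal A_n)$; for an interval of length one this is trivial. Lemma~\ref{lem:red} gives the result.

For the lower bounds, all coefficients, regressors and initial values that are not specified are zero.

\smallskip
\textit{Lower bound for $\ell>n/8$.} Take standard normal innovations, $x_{t1}=(-1)^t$ for $t\ge1$, and the prior $\beta_1\sim\mathcal N(0,1/n)$. The posterior variance of $\beta_1$ is $1/(2n)$. If $i-j$ is odd, $u_i-u_j$ has variance $2$ and posterior variance $2/n$. By joint normality, the best guess of its sign is wrong with probability $\pi^{-1}\arcsin(n^{-1/2})$. At least half of the pairs are of this kind. Hence $\mathcal R_n(\lambda)\ge1/(2\pi\sqrt n)\ge c/\sqrt\ell$.

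\smallskip
\textit{Lower bound for $\ell\le n/8$.} We use the classical fact that a Gaussian autoregression can also be written with the reciprocal root; see \cite{BD}. Let $\zeta_t=\lambda^{-1}\zeta_{t-1}+u_t'$ be stationary, with \textit{i.i.d.} standard normal $u'_t$. Its autocovariance at lag $k$ is $\lambda^{-|k|}/(1-\lambda^{-2})$. It follows that the variables
\[
u_t=\zeta_t-\lambda\zeta_{t-1}=u_t'-(\lambda-\lambda^{-1})\zeta_{t-1}
\]
are \textit{i.i.d.} $\mathcal N(0,\lambda^2)$. Let $b\sim\mathcal N(0,A^2)$ be independent of $\zeta$, and put
\[
x_{t1}=\lambda^t,\qquad y_t=b\lambda^t+\zeta_t,\qquad t=0,\ldots,n.
\]
These data follow a mixture of models (\ref{model}) with $\beta_1=b$, $\phi_1=1/\lambda$, $\varepsilon_0=\zeta_0$ and innovations $u'_t$.

They also satisfy $y_t=\lambda y_{t-1}+u_t$ with $y_0=b+\zeta_0$. As $A\to\infty$, the total variation distance between the laws of $(y_0,u_1,\ldots,u_n)$ and $(b,u_1,\ldots,u_n)$ tends to zero. The latter law gives a mixture of models (\ref{model}) with $\beta_1=0$, $\phi_1=\lambda$, $\varepsilon_0=b$ and innovations $u_t$. Let $\bR$ and $\bR'$ be the rank vectors of the $u_t$ and of the $u_t'$. The triangle inequality for $\rho$ now gives
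\[
2\mathcal R_n(\lambda)\ge\E\rho(\bR,\bR').
\]

For $k=j-i>0$, the correlation of $u_j-u_i$ and $u_j'-u_i'$ equals
\[
\frac{2+(\lambda^2-1)\lambda^{-k}}{2\lambda}=1-\frac{\lambda-1}{2\lambda}\big(2-(\lambda+1)\lambda^{-k}\big).
\]
We have $\lambda-1\ge1/(2\ell)$. If $k\ge n/2\ge4\ell$, then $\lambda^k\ge3$, and the correlation is at most $1-(\lambda-1)/3\le1-1/(6\ell)$. The two differences then have opposite signs with probability at least $\pi^{-1}\arccos(1-1/(6\ell))\ge\pi^{-1}(3\ell)^{-1/2}$. At least a quarter of all pairs have $k\ge n/2$. Hence $\mathcal R_n(\lambda)\ge c/\sqrt\ell$.\hfill$\Box$

\subsection{Linear rank statistics}

Suppose that we wish to test whether a further series $c_1,\ldots,c_n$ enters the regression. Consider
\[
S_n(\bR)=n^{-1/2}\sum_{t=1}^n(c_t-\bar c)\,a_n(R_t),
\]
with scores such that $\int_0^1(a_n(\lceil nv\rceil)-\varphi(v))^2dv\to0$ for a square integrable function $\varphi$.

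\begin{COR}\label{cor:tests}
Let $(c_1,\ldots,c_n)$ be random and independent of the innovations, with equal means and a covariance matrix whose eigenvalues are bounded uniformly in $n$. Fix $p$ and $s$, and let $\lambda_n\to1$. Then
\[
\E\big(S_n(\widehat\bR)-S_n(\bR)\big)^2\longrightarrow0,
\]
uniformly over all models {\rm(\ref{model})} that satisfy {\rm(F1)}, {\rm(X1)} and {\rm(A$_{\lambda_n}$)}.
\end{COR}
\textbf{Proof.} The differences $\Delta_t=a_n(\widehat R_t)-a_n(R_t)$ sum to zero and are independent of the $c_t$. So the expectation is at most a constant multiple of $\E\,n^{-1}\sum_t\Delta_t^2$.

Given $\epsilon>0$, approximate $\varphi$ within $\epsilon$ in $L^2$ by a function with Lipschitz constant $A$. Both $\widehat\bR$ and $\bR$ are permutations. Hence, for large $n$,
\[
\Big(\frac1n\sum_t\Delta_t^2\Big)^{1/2}\le4\epsilon+A\Big(\frac1{n^2}\sum_t|\widehat R_t-R_t|\Big)^{1/2}\le4\epsilon+A\,\rho(\widehat\bR,\bR)^{1/2}.
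\]
The last step holds because $|\widehat R_t-R_t|$ is at most the number of reversed pairs that contain $t$. Apply Theorem~\ref{thm:minimax}.\hfill$\Box$

\medskip
Given the $c_t$, the statistic $S_n(\bR)$ has the classical permutation distribution. Any weak limit of $S_n(\bR)$ is therefore also the limit of $S_n(\widehat\bR)$, uniformly in $F$ and in the nuisance parameters. The corollary covers stationary series $c_t$ with bounded spectral density, and the nuisance regressors $\bx_t$ are arbitrary.

\subsection{Accuracy of the R-estimator}

Let $H(x)=P(|u_1-u_2|\le x)$ and $H^{-1}(\nu)=\sup\{x\ge0:H(x)\le\nu\}$. Let $q_F=F^{-1}(3/4)-F^{-1}(1/4)$ be the interquartile range, and put $\Phi=1+\sum_{i=1}^p|\phi_i|$. Under (A$_1$) we have $\Phi\le2^p$.

\begin{THE}\label{thm:est}
There is an absolute constant $C_1$ with the following property. Assume {\rm(F1)}, {\rm(X1)} and {\rm(A$_{1+1/n}$)}, and suppose that $\nu_n=C_1p^2\gamma_n<1/8$. Then
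\begin{equation}\label{Hinv}
\varrho_n:=\Phi\,H^{-1}(\nu_n)\le8\,\Phi\,\nu_n\,q_F.
\end{equation}
Moreover, with probability at least $1-2\delta$, every $(\bb,\br)\in\mathcal C_n$, and in particular $(\widehat\bbeta,\widehat\bphi)$, has the following properties:
\begin{enumerate}
\item[\rm(i)] $\max_i|r_i-\phi_i|\le\varrho_n/q_F$;
\item[\rm(ii)] at least three quarters of the numbers $\xi_t=\phi(B)r(B)\bx_t^\top(\bb-\bbeta)$, $p<t\le n$, lie in one interval of length $\varrho_n$.
\end{enumerate}
\end{THE}
\textbf{Proof.} For $0<x\le q_F$, divide the interquartile interval into at most $2q_F/x$ intervals of length at most $x$. Their probabilities sum to $1/2$. The Cauchy--Schwarz inequality gives $H(x)\ge x/(8q_F)$, which proves (\ref{Hinv}).

Work on the event $\{\mathcal A_n\le\gamma_n\}$. Let $(\bb,\br)\in\mathcal C_n$, take $w_t$ from (\ref{w}), and put $\alpha=1/(160p)$. Let $w_-$ and $w_+$ be the $\lceil\alpha n\rceil$th smallest and largest of the $w_t$. The sets $T_-=\{t:w_t\le w_-\}$ and $T_+=\{t:w_t\ge w_+\}$ have at least $\alpha n$ elements each.

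If $0<x<w_+-w_-$, the residuals reverse every pair $(i,j)\in T_-\times T_+$ with $u_i-x<u_j<u_i$. Apply (\ref{mon}) first to the sum over $j$ and then to the sum over $i$. The number of these pairs is at least
\[
|T_+|\sum_{i\in T_-}\big(F(u_i)-F(u_i-x)\big)-2n^2\gamma_n\ \ge\ \tfrac12\alpha^2n^2H(x)-4n^2\gamma_n.
\]
By Lemma~\ref{lem:red} it is at most $16n^2\gamma_n$. Thus $H(x)\le40\gamma_n/\alpha^2\le\nu_n$, provided that $C_1\ge40\cdot160^2$. We conclude that $w_+-w_-\le H^{-1}(\nu_n)$.

Fewer than $2\alpha n$ of the $w_t$ lie outside $[w_-,w_+]$, and $2\alpha n(p+1)\le(n-p)/20$. Hence at least $95\%$ of the numbers $\phi(B)w_t$, $p<t\le n$, lie in an interval of length $\varrho_n$. The filter $\phi(B)$ removes the long memory of $w_t$, because
\[
\phi(B)w_t=\mbox{const}+\sum_{i=1}^p(\phi_i-r_i)u_{t-i}-\xi_t.
\]
So there is a closed interval $\mathcal J$ of length $\varrho_n$ that contains $\sum_i(\phi_i-r_i)u_{t-i}-\xi_t$ for at least $95\%$ of these $t$.

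This inclusion says that the vector $(u_{t-1},\ldots,u_{t-p},\bx_t^\top,\ldots,\bx_{t-2p}^\top)$, of dimension less than $2d$, lies in a slab. Within a residue class of $t$ modulo $p$ these vectors are independent, and there are $N\ge n/(2p)$ of them. We apply the classical inequality of \cite{VC}, whose symmetrization proof does not require identical distributions. It bounds the probability that the relative frequency of some slab differs from its expectation by more than $1/20$ by $4(4N+1)^{4d}e^{-N/3200}$. Since $\nu_n<1/8$, the sum of these bounds over the $p$ classes is at most $\delta$ if $C_1$ is large. Outside this event,
\[
\frac1{n-p}\sum_{t=p+1}^nP^*(S-\xi_t\in\mathcal J)\ge0.9.
\]
Here $S=\sum_i(\phi_i-r_i)u_i^*$, and $P^*$ refers only to new independent variables $u_i^*$ with distribution $F$.

For at least four fifths of the indices $t$ the probability exceeds $1/2$. For them $\mathcal J+\xi_t$ contains a fixed median of $S$, which proves (ii). For some $t$ the probability is at least $0.9$. Conditioning on the $u_l^*$ with $l\ne i$, we find an interval of length $\varrho_n$ that contains $(\phi_i-r_i)u_i^*$ with probability at least $0.9$. This forces $|\phi_i-r_i|\,q_F\le\varrho_n$, which is (i).\hfill$\Box$

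\medskip
Part (i) concerns the problem posed in \cite{JKP}, the estimation of $\bphi$ under a nuisance regression. It needs no condition on the design.

For $\bbeta$ some condition is unavoidable. Let $\kappa_n$ be the infimum of the lengths of the intervals that contain three quarters of the numbers $g(B)\bx_t^\top\mathbf v$, $p<t\le n$, taken over all unit vectors $\mathbf v$ and all polynomials $g$ of degree at most $2p$ with $g(0)=1$. We call the design \textit{nondegenerate} if $\kappa_n$ stays away from zero. By (ii) and (\ref{Hinv}),
\[
\kappa_n\|\widehat\bbeta-\bbeta\|\le\Phi\,H^{-1}(\nu_n)\le8\,\Phi\,\nu_n\,q_F.
\]
As an example, take independent standard normal regressors, as in the simulations of \cite{JKP}. Then $g(B)\bx_t^\top\mathbf v$ is normal with variance at least $1$, so every interval of length $1$ has probability below $0.4$. For fixed $p$ and $s$, the argument with slabs, now modulo $2p+1$, gives $P(\kappa_n\ge1)\to1$.

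For a linear trend $x_t=t$ one uses (ii) directly. It gives $|\phi(1)\widehat\phi(1)|\,|\widehat\beta-\beta|\le2\varrho_n/n$. Together with (i), this is the rate $q_F\,n^{-3/2}\log^{5/2}n$ whenever $\phi(1)$ stays away from zero.

\section{Comparison with the autoregression quantiles}

The autoregression rank scores of \cite{KS} are dual to the autoregression quantiles, which minimize a convex criterion. One may ask whether the residuals from such a fit could replace $\widehat\bR$. The next example shows that they cannot, even for \textit{i.i.d.} observations.

\begin{PRO}
Let $y_0=0$ and $y_t=u_t=\exp(AU_t)$, with independent uniform $U_t$. Let $(\hat r_0,\hat r_1)$ minimize $\sum_{t=1}^n|y_t-r_0-r_1y_{t-1}|$, and let $\widetilde\bR$ be the rank vector of the residuals. Then
\[
\liminf_{n\to\infty}\ \liminf_{A\to\infty}\ \E\rho(\widetilde\bR,\bR)>0.
\]
\end{PRO}
\textbf{Proof.} Let $T$ be the index of the largest $U_t$. Consider the event that $T<n$, that $U_{T+1}>0.9$, and that $\max(U_{t-1},U_t)\le0.8$ for more than $n/2$ indices $t$. Its probability tends to $0.1$. Fix a point of this event and let $A\to\infty$.

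Eventually $u_T>\sum_{t\ne T}u_t$. The residual at $T+1$ must then vanish, since otherwise a small change of $r_1$ would lower the criterion. So $\hat r_1=(u_{T+1}-\hat r_0)/u_T$. Further, $\hat r_0$ is a median of the numbers $u_t-\hat r_1y_{t-1}$, and hence $|\hat r_0|\le e^{0.8A}(1+|\hat r_1|)$. These two relations give $\hat r_1\sim u_{T+1}/u_T$, so that eventually $e^{-0.1A}<\hat r_1<1$.

It follows that $u_t-\hat r_1u_{t-1}$ is positive if $U_{t-1}<U_t$ and negative if $U_{t-1}>U_t+0.1$. Every pair with $U_{i-1}<U_i<U_j<U_{j-1}-0.1$ is therefore reversed. As $n\to\infty$, the proportion of such pairs converges in probability to a positive constant. Fatou's lemma completes the proof.\hfill$\Box$

\medskip
In this example a single leverage point determines the fit. The dispersion (\ref{disp}) avoids this effect, because the lagged observations enter it only through signs.

\section{Conclusion}

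In a linear model with nonexplosive autoregressive errors of a given order, the ranks of the \textit{i.i.d.} innovations can be recovered at the rate $n^{-1/2}$, up to a logarithmic factor. The only condition on their distribution is continuity, as in the classical theory of ranks. One procedure serves for all distributions, designs, initial values and autoregression parameters in this class. No procedure is uniformly consistent over a fixed larger disc of roots.

Some questions remain open. The upper and lower bounds in Theorem~\ref{thm:minimax} differ by a power of the logarithm, and the dependence on $p$ and $s$ has not been optimized. The region $\mathcal C_n$ has finite-sample coverage, but the constant supplied by our proof is too large for practical use. Corollary~\ref{cor:tests} does not cover a nonrandom tested regressor, and we have not derived the limit distribution of $(\widehat\bbeta,\widehat\bphi)$.

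\end{document}
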